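\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\EG}{E_{\mathcal G}}
\newcommand{\one}{\mathbf 1}
\renewcommand{\hat}{\widehat}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Correlation and Volatility of a Closed Stock Market:\\ An Identification Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether one can measure the instantaneous correlation $\rho$ between two markets that are never open together, and the volatility of the market that is closed.
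We keep the overnight squared-return feedback of the contagion GARCH-It\^o model and let the rest of the overnight variance be an unknown, possibly latent, exogenous process.
The closed market supplies one return per night, and for several hours neither market trades.
We show that, for $0<|\rho|<1$, the correlation is identified if and only if the feedback is present.
If, in addition, the latent inputs start at the foreign open, the data identify the law of the hidden price and volatility paths over the foreign session, and the expected spot variance up to the next open.
Using the signs of noisy foreign returns with jumps, we estimate $\rho$ and a measure of real-time contagion at the rate $n^{-1/3}$ from $n$ nights.
Over a class that allows any bounded feedback, including none, this rate is minimax for the contagion measure. It is also minimax for $\rho$ when the sessions are contiguous.
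\end{abstract}

\section{Introduction}\label{SEC-1}

The Chinese stock market is closed throughout the U.S. trading day, and the U.S. market is closed throughout the Chinese one.
Any risk that passes between them therefore arrives at a market that is not quoting prices.
Its effect is seen hours later, in one overnight return and in the volatility at the open.
Changes in cross-market correlation are central to the debate on contagion \citep{king1990,forbes2002}, yet for these two markets there is no instant at which both prices can be seen moving.

GARCH-It\^o models embed daily volatility recursions in continuous time \citep{kim2016,song2021}.
\citet{kim2022} extended them to the close-to-open period.
\citet{oh2021} introduced the contagion GARCH-It\^o model, in which the integrated volatility and signed jump variations of the open market feed, as they accumulate, into the spot variance of the closed market.
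The two prices are driven by Brownian motions with correlation $\rho$.
Inference in that paper rests on a recursion for open-to-close volatilities, which involves neither $\rho$ nor the hour at which a foreign shock is absorbed.
Accordingly, $\rho$ is left out of the parameter vector and set to zero in the simulations, and real-time transmission remains an assumption.
One could recover $\rho$ from a return covariance by trusting the specified overnight path, but the answer would depend on that specification.

This paper asks whether the data determine the correlation and the overnight path.
The overnight spot variance of \citet{oh2021} has the form $A_t+\kappa X_t^2$, where $X_t$ is the return since the close.
We keep this form and leave the process $A$ unspecified.
First, we show that a positive feedback coefficient $\kappa$ identifies $\rho$, however long both markets are closed, whereas $\rho$ is not identified when $\kappa=0$.
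Second, when the latent inputs start at the foreign open, we identify the whole law of the hidden path over the foreign session. We also identify the expected spot variance during the following hours, in which neither market trades.
Third, we give explicit estimators with the convergence rate $n^{-1/3}$, together with minimax lower bounds.

The mechanism is simple.
A Brownian shock moves the closed market along the vector field $V_t=(A_t+\kappa x^2)^{1/2}\partial_x$, and
\begin{equation}\label{eq-key}
V_t^2x=\kappa x,\qquad V_t^2x^2=2(A_t+2\kappa x^2).
\end{equation}
The product of two adjacent foreign shocks measures $\rho^2V_t^2$.
The first identity does not contain $A$, so it yields $\rho^2\kappa$.
The second yields the hidden variance.

Several strands of work are related.
\citet{hamao1990} and \citet{lin1994} relate overnight returns to foreign daytime returns, and \citet{degooijer2012} predict opening gaps from foreign intraday price patterns.
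\citet{burns1998} and \citet{martens2001} study the synchronization of daily returns.
The estimator of \citet{hayashi2005} allows asynchronous trading but needs dense observations of both prices.
\citet{hansen2005} and \citet{chen2026} treat the night as a single period, and the network GARCH-It\^o model of \citet{song2026} identifies transmission between daily integrated volatilities that are measured from intraday prices.
To our knowledge, no earlier result identifies or estimates the instantaneous correlation or the spot variance of a closed market without a parametric overnight path.

Our methods borrow several ideas.
Probing a nonlinear system with products of its white-noise input goes back to Wiener and to \citet{lee1965}.
For $\kappa=0$, the model is a random coefficient regression \citep{beran1992} with a functional regressor.
Our elimination of unobserved heterogeneity by a projection is in the spirit of \citet{bonhomme2012}, and it uses the fact that Pearson diffusions preserve polynomials \citep{forman2008}.
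The estimators combine pre-averaging \citep{jacod2009} with a comparison of continuations and reversals, as in \citet{cowles1937}.

Section \ref{SEC-2} defines the model and states the identification theorem.
Section \ref{SEC-3} presents the estimators, their rate, and the lower bounds.
Section \ref{SEC-4} concludes, and the Appendix contains all proofs.

\section{Semiparametric contagion GARCH-It\^o models}\label{SEC-2}

We consider one night of the domestic market.
The foreign market opens at time $0$ and closes at time $\lambda>0$, and the domestic market reopens at time $T\ge\lambda$.
Let $X_t$ be the domestic log-return since the previous domestic close.
Thus, $X_0$ is the unobserved return accumulated before the foreign open.
For China as the domestic market, $X_0$ covers 7.5 hours, $\lambda$ is 6.5 hours, and $T-\lambda$ is 4.5 hours.

\begin{definition}\label{def-model}
The return $X$ follows a semiparametric contagion GARCH-It\^o model if
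\begin{equation}\label{eq-model}
dX_t=\sigma_t\,dB_t,\qquad \sigma_t^2=A_t+\kappa X_t^2,\qquad dB_t\,dW_t=\rho\,dt,\qquad 0\le t\le T.
\end{equation}
Here $\kappa\ge0$, $\rho\in[-1,1]$, $B$ and $W$ are standard Brownian motions, and $W$ drives the foreign price.
The input $A$ is a c\`adl\`ag process with $\inf_tA_t>0$.
The triple $(\xi,X_0,A)$ is independent of $(B,W)$, where $\xi$ is an observed covariate with values in a Polish space.
\end{definition}

Definition 1 of \citet{oh2021}, with zero drifts and domestic country $l$, has this form with $\kappa=\alpha_{lL}/(1-\lambda_l)$.
The input $A$ is the sum of their linear interpolation and their three contagion channels.
The independence condition holds when the Brownian motions in their intraday variances are independent of those in the prices, as we assume throughout.
The covariate $\xi$ may contain the observed past and the foreign spot variance and jump paths.
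Definition \ref{def-model} also allows delayed or nonlinear transmission, unobserved news, and latent diffusive terms such as the one in \citet{kim2022}.

Continuous records of both trading sessions reveal
\[
\mathcal O=\big(\xi,\ (W_t)_{t\le\lambda},\ R,\ \sigma_T^2\big),\qquad R=X_T .
\]
We call a quantity \emph{identified} if it has the same value in every model that satisfies the stated assumptions and generates the same law of $\mathcal O$.

\begin{assumption}\label{as-1}
~
\begin{enumerate}
\item[(a)] Almost surely, $E[|X_0|^p\mid\xi]<\infty$ for all $p\ge1$, and $E[\exp(\eta\sup_tA_t)\mid\xi]<\infty$ for some $\eta=\eta(\xi)>0$.
\item[(b)] $A_0$ is a function of $\xi$, and $A$ and $X_0$ are independent given $\xi$.
\end{enumerate}
\end{assumption}

Assumption \ref{as-1}(b) says that the unobserved drivers of $A$ start at the foreign open.
Both parts hold in the model of \citet{oh2021}, where the whole of $A$ is a function of observables.

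\begin{theorem}\label{thm-1}
Suppose that Assumption \ref{as-1}(a) holds and $\rho\ne0$.
\begin{enumerate}
\item[(a)] The coefficient $\kappa$ is identified. If $\kappa>0$, then $\rho$ is identified.
\item[(b)] If $\kappa>0$ and Assumption \ref{as-1}(b) holds, then the joint law of $\xi$ and $(X_t,\sigma_t,W_t)_{0\le t<\lambda}$ is identified.
\item[(c)] Under the conditions of (b), $E[\sigma_t^2\mid\xi]$ is identified for every $t\in[0,T]$. Among models in which $A$ is an arbitrary function of $\xi$, the joint law of $\xi$ and $(X_t,\sigma_t)_{0\le t\le T}$ is identified.
\item[(d)] If $\kappa=0$, $|\rho|<1$, and $T>\lambda$, then neither $\rho$ nor the curve $t\mapsto E[\sigma_t^2\mid\xi]$ is identified, even under Assumption \ref{as-1}(b).
\end{enumerate}
\end{theorem}

Theorem \ref{thm-1} shows that the overnight equation of the contagion GARCH-It\^o model has empirical content when $\rho\kappa\neq0$.
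Two transmission schedules that deliver the same variance by the open, but at different hours, generate different data.
Without feedback, a high correlation with a quiet foreign session cannot be distinguished from a lower correlation with a quiet gap.
With feedback, early variance compounds for longer than late variance, and the higher moments of $R$ record the difference.
The proofs of (a) and (c) use $W$ only in an arbitrarily short interval after the foreign open.

\section{Estimation procedure}\label{SEC-3}

\subsection{The model setup}

We observe nights $i=1,\dots,n$, each obeying \eqref{eq-model} with the same $(\rho,\kappa)$.
The nights may be dependent and need not be stationary.
The foreign log-price is recorded at deterministic times with mesh of order $m^{-1}$ as
\[
Y_{i,t}=Y_{i}^*+\int_0^tv_{i,s}\,dW_{i,s}+J_{i,t}+\epsilon_{i,t},\qquad 0\le t\le\lambda,
\]
where $Y_i^*$ is the opening level, $v_i$ is a c\`adl\`ag spot volatility, $J_i$ is a step function with $N_i$ jumps, and $\epsilon_{i,t}$ is microstructure noise.
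From the domestic market, we use the overnight return $R_i$ and a proxy $\hat\sigma_i^2$ for the opening spot variance $\sigma_{i,T}^2$.

To measure contagion, let $\zeta_i$ be a foreign surprise, such as the centered negative jump variation, and let $\hat\zeta_i$ be its estimator.
For a fixed $u\in(0,\lambda]$, we define
\begin{equation}\label{eq-Gamma}
\Gamma_n(u)=\frac{\rho^2}{n}\sum_{i=1}^n\zeta_i\int_0^u\sigma_{i,t}^2\,dt .
\end{equation}
This is the sample covariance between the surprise and the part of the hidden integrated volatility, up to time $u$, that is shared with the foreign market.
It is asymptotically zero if the domestic variance reacts to the surprise only after time $u$.

\subsection{Estimation of the correlation and real-time contagion}

Let $K=2\lceil n^{1/3}\rceil$, $h=\lambda/K$, and $t_j=(j-1)h$.
We divide the foreign session into the blocks $I_j=[t_j,t_j+h)$, $j=1,\dots,K$, and each block into $K$ half-open cells of length $\Delta=h/K$.
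For a cell $c=[\tau,\tau+\Delta)$, the pre-averaged return is
\[
\bar Y_{i,c}=\sum g\Big(\frac{r-\tau}{\Delta}\Big)(Y_{i,r'}-Y_{i,r}),\qquad g(x)=x\wedge(1-x),
\]
where the sum runs over consecutive observation times $r<r'$ in $c$.
We write $g_c$ for the step function that equals $g((r-\tau)/\Delta)$ on each such $(r,r']$ and vanishes elsewhere.
For a weight function $w$, we set
\[
S_{i,j}=\frac1{\sqrt K}\sum_{c\subset I_j}\sgn(\bar Y_{i,c}),\qquad
\Phi_i=\frac1{\sqrt K}\sum_{j=1}^{K/2}S_{i,j},\qquad
Q_i(w)=\sum_{j=1}^{K-1}w(t_j)S_{i,j}S_{i,j+1}.
\]
The statistic $\Phi_i$ measures the direction of the first half of the foreign session, and $Q_i$ measures the excess of continuations over reversals.
With $w_{k,u}(t)=e^{k(2t-T-u)}\one_{[0,u)}(t)$, the estimators are
\begin{gather*}
\hat\kappa=\frac{\sum_i\hat\sigma_i^2Q_i(1)}{\sum_iR_i^2Q_i(1)},\qquad
\hat\Gamma(u)=\frac{\pi}{3n}\sum_i\hat\zeta_iR_i^2Q_i(w_{\hat\kappa,u}),\\
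\hat\rho=\sgn\Big(\sum_iR_i\Phi_i\Big)\left|\frac{4\pi}{3\lambda\hat\kappa}\,
\frac{\sum_iR_i\Phi_iQ_i(\one_{[\lambda/2,\lambda]})}{\sum_iR_i\Phi_i}\right|^{1/2}.
\end{gather*}
A ratio with a zero denominator is set to zero.
Because $\Phi_i$ and $Q_i$ use only signs, they require neither an estimate of the foreign spot volatility nor the detection of foreign jumps.

Let $H_i=1+X_{i,0}^2+\sup_tA_{i,t}+N_i^2+|\zeta_i|$.
Let $\Omega_{i,q}$ be the sum of the squared oscillations of $A_i$ and of $v_i$ over the $q$ equal closed subintervals of $[0,\lambda]$.
We use the following conditions, in which $C_0$ is a fixed constant.

\begin{assumption}\label{as-2}
~
\begin{enumerate}
\item[(a)] There are $\sigma$-fields $\cH_i\subset\cG_i\subset\cH_{i+1}$ such that $X_{i,0}$ is $\cH_i$-measurable, $(A_i,v_i,J_i,\zeta_i)$ is $\cG_i$-measurable, and $(B_i,W_i,\epsilon_i,\hat\sigma_i^2)$ is $\cH_{i+1}$-measurable. Moreover, $(B_i,W_i)$, $\epsilon_i$, and $\cG_i$ are mutually independent.
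\item[(b)] $0\le\kappa\le C_0$, and $|\rho|$, $A_{i,t}$, and $v_{i,t}$ are at least $1/C_0$.
\item[(c)] $EH_i^6\le C_0$ and $E\Omega_{i,q}^2\le C_0$ for all $i$ and $q$.
\item[(d)] The observation times include $0$ and $\lambda$ and have mesh at most $C_0/m$, where $n^2\le C_0m$. The noise variables are independent and symmetric, with variances at most $C_0$.
\item[(e)] Let $\cF_i=\cG_i\vee\sigma(B_i,W_i,\epsilon_i)$. For some nonrandom $\beta_i$ with $|\beta_i|\le C_0$,
\[
\big|E[\hat\sigma_i^2\mid\cF_i]-\sigma_{i,T}^2-\beta_i\big|\le C_0m^{-1/4}(1+\sigma_{i,T}^4),\qquad
E[\hat\sigma_i^4\mid\cF_i]\le C_0(1+\sigma_{i,T}^4).
\]
\item[(f)] $X_{i,0}E[\zeta_i\mid\cH_i]=0$ and $\sum_iE(\hat\zeta_i-\zeta_i)^2\le C_0$.
\end{enumerate}
\end{assumption}

\begin{remark}
Assumption \ref{as-1} is not needed for estimation.
The bound on $\Omega_{i,q}$ holds if each of $A_i$ and $v_i$ is the sum of an $L_4$-bounded martingale and a process with $L_4$-bounded total variation.
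In the model of \citet{oh2021}, take $\cH_i$ to be the full history up to the foreign open.
Then (a)--(c) hold if $\rho\ne0$, the intercepts are positive, the other coefficients are nonnegative, and the opening and closing variances and the squared jump sizes have bounded sixth moments.
The relation between $n$ and $m$ in (d) follows from their condition $n^2/m\to0$.
Their Assumption 1(e) gives (f) for a signed jump variation centered at its sample mean.
\end{remark}

\begin{remark}
The proxy in (e) need not be consistent.
In the model of \citet{oh2021}, with independent noise of bounded fourth moment, let $c$ be the first $m^{-1/2}$ time units of the domestic session and let $\bar Y_c$ be the domestic pre-averaged return.
One may take $\hat\sigma^2=\min\{\bar Y_c^2/\int g_c^2,\,m^{1/4}\}$.
Without jumps, the untruncated ratio has conditional mean $\sigma_T^2+\beta+O(m^{-1/2}(1+\sigma_T^2))$, where $\beta$ is due to the noise, and conditional second moment $O(1+\sigma_T^4)$.
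Truncation therefore changes the mean by $O(m^{-1/4}(1+\sigma_T^4))$.
A jump has probability $O(m^{-1/2})$, so it changes the first two moments by $O(m^{-1/4})$ and $O(1)$.
\end{remark}

\begin{theorem}\label{thm-2}
The following statements hold uniformly over the models that satisfy Assumption \ref{as-2}.
\begin{enumerate}
\item[(a)] $\hat\kappa-\kappa=O_p(n^{-1/3})$ and $\hat\Gamma(u)-\Gamma_n(u)=O_p(n^{-1/3})$.
\item[(b)] If $\kappa\ge1/C_0$, then $\hat\rho-\rho=O_p(n^{-1/3})$.
\item[(c)] Suppose that the sessions are contiguous, that is, $X_{i,0}=0$ and $T=\lambda$, and take $\zeta_i=\hat\zeta_i=1$. Then, for all $\kappa\in[0,C_0]$,
\[
\sgn\Big(\sum_iR_i\Phi_i\Big)\left|\frac{n\hat\Gamma(\lambda)}{\sum_iR_i^2}\right|^{1/2}-\rho=O_p(n^{-1/3}).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The hours in which both markets are closed affect only the constants in (a) and (b).
Under (b), $\hat\Gamma(u)/\hat\rho^2$ estimates, at the same rate, the covariance between the surprise and the whole hidden integrated volatility up to time $u$.
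Theorem \ref{thm-2}(b) also gives a test for a structural break in $\rho$.
For two periods of $n$ nights, reject when $|\hat\rho_1-\hat\rho_2|>n^{-1/3}\log n$.
The size tends to zero and the power against fixed alternatives tends to one, even if $\kappa$ and the law of $A$ also change.
\end{remark}

\subsection{Lower bounds}

The next theorem shows that the rates for $\Gamma_n(u)$ in Theorem \ref{thm-2}(a) and for $\rho$ in Theorem \ref{thm-2}(c) cannot be improved.
Let $\mathcal M$ be the class of models satisfying Assumption \ref{as-2} with a sufficiently large $C_0$.
The infima below run over all estimators, including those that know $\kappa$ and observe $(\zeta_i,(W_{i,t})_{t\le\lambda},R_i,\sigma_{i,T}^2)$ without error.

\begin{theorem}\label{thm-3}
There is a constant $c_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $T>\lambda$, then
\[
\liminf_{n\to\infty}\inf_{\widetilde\Gamma}\sup_{\mathcal M}P\big(|\widetilde\Gamma-\Gamma_n(u)|>c_0n^{-1/3}\big)>0.
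\]
\item[(b)] If $T=\lambda$ and $\mathcal M_0\subset\mathcal M$ is the subclass in Theorem \ref{thm-2}(c), then
\[
\liminf_{n\to\infty}\inf_{\widetilde\rho}\sup_{\mathcal M_0}P\big(|\widetilde\rho-\rho|>c_0n^{-1/3}\big)>0.
\]
\end{enumerate}
\end{theorem}

The least favorable models have $\kappa=0$ and at most one short latent volatility pulse per night.
Theorem \ref{thm-3} does not determine the optimal rate when $\kappa$ is bounded away from zero, so we do not claim that the rate in Theorem \ref{thm-2}(b) is optimal.

\section{Conclusions}\label{SEC-4}

In this paper, we studied two unobserved parts of the contagion GARCH-It\^o model: the instantaneous correlation and the overnight volatility path.
The squared-return feedback makes both identifiable without a specification of the contagion channels.
Serial products of foreign return signs estimate the correlation and the real-time transmission of risk at the rate $n^{-1/3}$, despite the hours in which neither market trades.
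The results rely on a quadratic feedback, a constant correlation, zero drifts, and an input that is independent of the price shocks.
The optimal rate under a fixed positive feedback remains open, and we have not examined finite-sample performance.

\appendix
\section{Proofs}

We write $\sigma_t(x)=(A_t+\kappa x^2)^{1/2}$, $V_t=\sigma_t(x)\partial_x$, and $L_t=\frac12\sigma_t^2(x)\partial_x^2$.
The function $\sigma_t(\cdot)$ is $\sqrt\kappa$-Lipschitz, so \eqref{eq-model} has a unique strong solution.
Given $A$, this solution is a Markov process, whose transition operators we denote by $P_{s,t}$.
By It\^o's formula, $P_{s,t}$ preserves the polynomials of degree at most $k$, and
\begin{equation}\label{eq-P12}
P_{t,T}x=x,\qquad P_{t,T}x^2=e^{\kappa(T-t)}x^2+\int_t^Te^{\kappa(T-s)}A_s\,ds .
\end{equation}

\subsection{Proof of Theorem \ref{thm-1}}

By passing to regular conditional laws, we may assume that $\xi$ is constant.
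The flow of $V_t$, which solves $\partial_z\phi_t=\sigma_t(\phi_t)$ with $\phi_t(0,x)=x$, is
\[
\phi_t(z,x)=x\cosh(\sqrt\kappa z)+\sigma_t(x)\frac{\sinh(\sqrt\kappa z)}{\sqrt\kappa},
\]
where the last ratio is $z$ if $\kappa=0$.
Fix times $0\le\tau_1<\dots<\tau_p<\lambda$ and $z\in\mathbb R^p$.
Let $R^z$ be the terminal value of \eqref{eq-model} when, at each $\tau_j$, the current state $x$ is replaced by $\phi_{\tau_j}(\rho z_j,x)$.
We call such a replacement an \emph{impulse}.

\begin{lemma}\label{lem-1}
The law of $(R^z,\,A_T+\kappa(R^z)^2)$ is identified.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-1}.}
Let $q_\varepsilon=\varepsilon^{-1}\sum_jz_j\one_{(\tau_j,\tau_j+\varepsilon]}$ for small $\varepsilon>0$.
The density $\exp(\int q_\varepsilon\,dW-\frac12\int q_\varepsilon^2\,dt)$ is a function of $\mathcal O$.
Hence, the law of $(R,\sigma_T^2)$ under the tilted measure is identified.
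By Girsanov's theorem, this is the law obtained by adding the drift $\rho q_\varepsilon(t)\sigma_t(X_t)$ to \eqref{eq-model}, with the law of $(X_0,A)$ unchanged.

Fix $(X_0,A)$.
After rescaling time, the equation on the $j$th window is
\[
dx_s=\sigma_{\tau_j+\varepsilon s}(x_s)\big(\rho z_j\,ds+\sqrt\varepsilon\,d\widetilde B_s\big),\qquad 0\le s\le1 .
\]
The coefficients are uniformly Lipschitz. By right-continuity,
\[
\sup_{s\le1}\sup_x|\sigma_{\tau_j+\varepsilon s}(x)-\sigma_{\tau_j}(x)|\le\sup_{s\le1}|A_{\tau_j+\varepsilon s}-A_{\tau_j}|^{1/2}\to0 .
\]
Gronwall's inequality, applied successively on and between the windows, shows that the terminal value converges to $R^z$ in conditional $L_2$.
Thus, the identified laws converge weakly to the stated law. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm-1}(a) and (d).}
Consider (a), and use a single impulse at time $0$.
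By Lemma \ref{lem-1} and \eqref{eq-P12}, the following functions are identified:
\begin{align*}
m_1(z)&=ER^z=E\phi_0(\rho z,X_0),\\
m_2(z)&=E(R^z)^2=e^{\kappa T}E\phi_0(\rho z,X_0)^2+\text{constant},\\
m_3(z)&=EA_T+\kappa m_2(z).
\end{align*}
Since $m_1'(0)=\rho E\sigma_0$, every observationally equivalent model has a nonzero correlation of the same sign.
Next, $m_2''(0)=2\rho^2e^{\kappa T}E(A_0+2\kappa X_0^2)>0$, so $\kappa=m_3''(0)/m_2''(0)$.
Finally, $\kappa\rho^2=m_1'''(0)/m_1'(0)$.

Consider (d).
Choose $\rho'$ of the same sign as $\rho$ with $|\rho|<|\rho'|\le1$, and let $r=(\rho/\rho')^2$.
Set $A_t'=rA_t$ on $[0,\lambda)$, $A'_T=A_T$, and
\[
A_t'=A_t+\frac{1-r}{T-\lambda}\int_0^\lambda A_s\,ds\qquad\text{on }[\lambda,T).
\]
This change preserves each part of Assumption \ref{as-1}.
Given $(X_0,A)$ and $(W_t)_{t\le\lambda}$, the return is normal in both models, with mean $X_0+\rho\int_0^\lambda A_t^{1/2}dW_t$ and variance $\int_0^TA_t\,dt-\rho^2\int_0^\lambda A_t\,dt$.
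Hence, the two models generate the same law of $\mathcal O$. $\blacksquare$

\medskip
For the rest of this subsection, $\rho\ne0$ and $\kappa>0$ are known, Assumption \ref{as-1}(b) holds, and $a_t=A_t/\kappa$.
An impulse at time $t$ multiplies $x\pm(a_t+x^2)^{1/2}$ by $e^{\pm\theta}$, where $\theta=\sqrt\kappa\rho z$ can be any real number.

\begin{lemma}\label{lem-2}
The number $a_0$ and the law of $X_0$ are identified.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-2}.}
Use a single impulse at time $0$, and let $Z_\pm=(a_0+X_0^2)^{1/2}\pm X_0$.
The process multiplied by $2e^{-|\theta|}$ solves \eqref{eq-model} with input $4e^{-2|\theta|}A$, and its initial value tends to $\pm Z_\pm$ as $\theta\to\pm\infty$.
By Gronwall's inequality, it converges to the solution of $dx=\sqrt\kappa|x|\,dB$. Thus, in probability,
\[
\log\big(2e^{-|\theta|}|R^z|\big)\to\log Z_\pm\pm\sqrt\kappa B_T-\kappa T/2 .
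\]
The Gaussian term is independent of $Z_\pm$ and has a known, nonvanishing characteristic function.
Therefore, the laws of $\log Z_+$ and $\log Z_-$ are identified.
The claim follows from $\log a_0=E\log Z_++E\log Z_-$ and $X_0=(Z_+-a_0/Z_+)/2$. $\blacksquare$

\medskip
Define $D_a=(a+x^2)\partial_x^2+x\partial_x$, so that $L_t=\frac\kappa2(D_{a_t}-x\partial_x)$.
We use the monic Chebyshev-type polynomials $p_0=1$ and, for $k\ge1$,
\begin{equation}\label{eq-cheb}
p_k(x;a)=\frac{(x+\sqrt{a+x^2})^k+(x-\sqrt{a+x^2})^k}{2^k}
=2^{1-k}\sum_{l\le k/2}\binom k{2l}x^{k-2l}(a+x^2)^l .
\end{equation}
They satisfy $D_ap_k=k^2p_k$ and $p_k(x;0)=x^k$.
Let $\Pi_k^a$ be the projection onto $p_k(\cdot;a)$ in the basis $\{p_l(\cdot;a)\}_{l\ge0}$, and let $U_tf(x)=f(e^{-\kappa t/2}x)$.

\begin{lemma}\label{lem-3}
Let $0=\tau_0<\dots<\tau_p<\lambda$ with $p\ge0$, and let $b_j=e^{\kappa\tau_j}a_{\tau_j}$.
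For every polynomial $f$ and all integers $k_0,\dots,k_p\ge0$, the quantity
\begin{equation}\label{eq-proj}
E\big[(\Pi_{k_0}^{b_0}\Pi_{k_1}^{b_1}\cdots\Pi_{k_p}^{b_p}U_{\tau_p}P_{\tau_p,T}f)(X_0)\big]
\end{equation}
is identified.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-3}.}
We work on the polynomials of degree at most $d=\deg f$.
By \eqref{eq-cheb}, the average of the impulses $\theta$ and $-\theta$ at time $t$ multiplies $p_k(\cdot;a_t)$ by $\cosh(k\theta)$.
The functions $\cosh(k\theta)$, $0\le k\le d$, are linearly independent.
Hence, every function of $D_{a_t}$ is a finite linear combination of impulses, with coefficients that do not depend on $a_t$.
By Lemma \ref{lem-1}, the Markov property, and linearity, $E[(P_{0,T}f)(X_0)]$ remains identified when we split $P_{0,T}$ at finitely many times $t<\lambda$ and insert a function of $D_{a_t}$ at each of them.

Insert $\Pi_{k_j}^{a_{\tau_j}}$ at $\tau_j$.
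Further, divide each $[\tau_{j-1},\tau_j]$ into equal steps $[r,r+\delta]$, and insert $\exp(-\kappa\delta D_{a_r}/2)$ at the start of each step.
For fixed $A$,
\[
e^{-\kappa\delta D_{a_r}/2}P_{r,r+\delta}
=I-\frac{\kappa\delta}2x\partial_x+\frac\kappa2\int_r^{r+\delta}(a_s-a_r)\,ds\ \partial_x^2+O(\delta^2).
\]
Since $a$ is c\`adl\`ag, $\sum_r\int_r^{r+\delta}|a_s-a_r|\,ds\to0$ as $\delta\to0$.
The product over $[\tau_{j-1},\tau_j]$ therefore converges to $U_{\tau_j-\tau_{j-1}}$.

To pass to the limit under the expectation, let $\bar a=1+\sup_ta_t$.
Rescaling $x$ by $\bar a^{1/2}$ replaces $a$ by $a/\bar a\le1$.
After this rescaling, each step has norm at most $e^{C\delta}$ and each projection has norm at most $C$, with $C$ nonrandom.
Thus, the integrand is bounded by $C(\bar a+X_0^2)^{d/2}$, and dominated convergence applies.
Finally, $U_tD_a=D_{e^{\kappa t}a}U_t$, as one checks on monomials.
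Moving all dilations to the right gives \eqref{eq-proj}. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm-1}(b) and (c).}
Consider (b). We expand
\[
p_k(x;b')=\sum_{r\le k/2}c_{k,r}(b,b')\,p_{k-2r}(x;b).
\]
Because the $p_k$ are monic, $c_{k,r}$ is a polynomial, and by scaling it is homogeneous of degree $r$.
Setting $b=0$ and using \eqref{eq-cheb} shows that its coefficient of $(b')^r$ is positive.

Given integers $r_1,\dots,r_p\ge0$, take $k_0=0$, $k_j=2(r_1+\dots+r_j)$, and $f=x^{k_p}$.
The polynomial $U_{\tau_p}P_{\tau_p,T}f$ has degree $k_p$, and its leading coefficient is a known positive constant.
The values of $A$ after $\tau_p$ enter only its lower-order terms, which $\Pi_{k_p}^{b_p}$ annihilates.
Hence, Lemma \ref{lem-3} identifies
\[
E\prod_{j=1}^pc_{k_j,r_j}(b_{j-1},b_j).
\]
By Lemma \ref{lem-2}, $b_0=a_0$ is a known constant.
In the lexicographic order with $b_p\succ\dots\succ b_1$, the displayed product has leading monomial $b_1^{r_1}\cdots b_p^{r_p}$.
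These products therefore form a basis of the polynomials in $(b_1,\dots,b_p)$.
It follows that all mixed moments of $(A_{\tau_1},\dots,A_{\tau_p})$ are identified.
By Assumption \ref{as-1}(a), they determine the law of $A$ on $[0,\lambda)$.
Since $X_0$, $A$, and $(B,W)$ are independent with identified laws, (b) follows from \eqref{eq-model}.

Consider (c).
Given $A$, the moments of $X_t$ satisfy $\frac d{dt}EX_t^k=\binom k2(\kappa EX_t^k+A_tEX_t^{k-2})$.
Since $\binom k2-\binom{k-2}2=2k-3$, we obtain, for $k\ge2$,
\[
P_{0,T}x^k=e^{\binom k2\kappa T}\Big\{x^k+\binom k2\ell_kx^{k-2}+\text{lower terms}\Big\},\qquad
\ell_k=\int_0^TA_se^{-(2k-3)\kappa s}ds .
\]
By \eqref{eq-cheb}, $x^k=p_k(x;a_0)-\frac14ka_0p_{k-2}(x;a_0)+\text{lower terms}$.
Lemma \ref{lem-3} with $p=0$ and $k_0=k-2$, together with the independence of $A$ and $X_0$, identifies
\[
\Big\{\binom k2E\ell_k-\frac{ka_0}4\Big\}\,Ep_{k-2}(X_0;a_0).
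\]
For even $k$, the last factor is positive and identified.
Thus, the integral of $e^{-\kappa s}EA_s$ over $[0,T]$ against every polynomial in $e^{-4\kappa s}$ is identified.
The Weierstrass theorem and right-continuity determine $EA_s$ on $[0,T)$, and $A_T=\sigma_T^2-\kappa R^2$.
The equation $\frac d{dt}EX_t^2=EA_t+\kappa EX_t^2$ now determines $E\sigma_t^2$.
If $A$ is a function of $\xi$, then $A_s=EA_s$ under our conditioning, which proves the last assertion. $\blacksquare$

\subsection{Proof of Theorem \ref{thm-2}}

We first fix one night and drop the index $i$.
Let $\EG$ denote expectation given $\cG$, and let $\cF_t$ be generated by $\cG$, by $(B,W)$ up to time $t$, and by the noise strictly before $t$.
We assume that $n$ is large.
Weight functions are deterministic, with bounded supremum and total variation.
The constants $C$ and those in $O(\cdot)$ depend only on these bounds and on $C_0$, $\lambda$, and $T$.

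Let $\gamma=\sqrt{3/(2\pi)}$.
On each cell $[\tau,\tau+\Delta)$, set $\widetilde g(t)=4g((t-\tau)/\Delta)$, which has average one.
Let $\omega_c$ be the sum of the oscillations of $A$ and $v$ on the cell $c$, and let $\nu_j$ be the number of jumps of $J$ in $I_j$.
Define
\[
d_j=h+\frac1K\sum_{c\subset I_j}\omega_c,\qquad \Omega=\Omega_K+\Omega_{K^2},\qquad \Lambda=H^4+H^2\Omega .
\]
The Cauchy--Schwarz inequality and Assumption \ref{as-2}(c) give
\begin{equation}\label{eq-sums}
\sum_jd_j\le C(1+\Omega),\qquad \sum_j\nu_j^2\le H,\qquad E[H\Lambda]\le C .
\end{equation}

\begin{lemma}\label{lem-4}
Given $\cG$, the following statements hold.
\begin{enumerate}
\item[(a)] The $S_j$ are independent with variances at most one, and $\mu_j=\EG S_j$ satisfies $|\mu_j|\le\nu_j/\sqrt K$.
\item[(b)] There is a function $\psi$ such that $\EG[S_j\int_{I_j}\varphi\,dB]=\int_{I_j}\varphi\psi\,dt$ for all $\varphi\in L_2(I_j)$, and $\int_{I_j}|\psi|\,dt\le\sqrt h$. If $\nu_j=0$, then
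\[
\int_{I_j}\big|\psi-\gamma\rho h^{-1/2}\widetilde g\big|\,dt\le C\sqrt h\,d_j .
\]
\item[(c)] For every $p\ge2$, the conditional $L_p$ norms of $\Phi$ and $Q(w)$ are at most $C_p\sqrt H$ and $C_p\sqrt KH$, respectively.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-4}.}
Consider (a).
Different cells use disjoint Brownian increments and noise variables.
In a cell without jumps, $\bar Y_c$ is symmetric, so its sign has mean zero.

Consider (b).
The Riesz theorem and (a) give $\psi$ with $\int_{I_j}\psi^2\,dt\le1$, which proves the first bound.
In a cell without jumps, $\bar Y_c=Z+e$. Here $Z=\int g_cv\,dW$ is normal with variance $\varsigma^2=\int g_c^2v^2\,dt$, and $e$ is a linear combination of the noise.
The coefficients of $e$ are $O((m\Delta)^{-1})$, and their absolute sum is bounded.
Since $m\ge K^6/C$ and $\Delta=\lambda K^{-2}$, we have
\[
\sup_c|g_c-\widetilde g/4|\le\frac C{m\Delta}\le Ch,\qquad \varsigma^2\ge\frac\Delta C,\qquad Ee^2\le\frac C{m\Delta}\le C\Delta h^2 .
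\]
Regressing $\int\varphi\,dB$ on $Z$ gives
\[
\EG\Big[\sgn(Z+e)\int\varphi\,dB\Big]=\rho\sqrt{2/\pi}\;\EG\big[\exp\{-e^2/(2\varsigma^2)\}\big]\int\varphi\,\frac{g_cv}\varsigma\,dt .
\]
The expectation on the right is $1+O(h^2)$.
We have $\int_0^1g^2=1/12$, and the $L_2(c)$ distance between $g_cv/v_\tau$ and $\widetilde g/4$ is at most $C\sqrt\Delta(h+\omega_c)$.
Hence, the unit vector $g_cv/\varsigma$ lies within $C(h+\omega_c)$ of the unit vector $\sqrt{12/\Delta}\,\widetilde g/4$.
Since $\sqrt{2/\pi}\sqrt{12}/4=\gamma$ and $K\Delta=h$,
\[
\int_c\big|\psi-\gamma\rho h^{-1/2}\widetilde g\big|\,dt\le C\sqrt{\Delta/K}\,(h+\omega_c)=C\frac{\sqrt h}K(h+\omega_c).
\]
Summing over the cells proves (b).

Consider (c).
Let $S_j^\circ$ be computed from $Y-J$, so that $|S_j-S_j^\circ|\le2\nu_j/\sqrt K$.
The $S_j^\circ$ are independent and centered, and they have bounded moments by Khintchine's inequality.
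The products $S_j^\circ S_{j+1}^\circ$ are martingale differences.
By Burkholder's inequality, the versions of $\Phi$ and $Q(w)$ built from $S_j^\circ$ have norms at most $C_p$ and $C_p\sqrt K$.
Restoring the jumps adds at most $C_pN$ and $C_p(N+N^2)$. $\blacksquare$

\medskip
For $k\in\{1,2\}$, define
\[
G_k(a,b;x)=\sqrt{a+\kappa x^2}\ \partial_x\big(\sqrt{b+\kappa x^2}\ \partial_xx^k\big).
\]
Then $V_rV_sx^k=G_k(A_r,A_s;x)$. As in \eqref{eq-key}, $G_1(a,a;x)=\kappa x$ and $G_2(a,a;x)=2(a+2\kappa x^2)$.

\begin{lemma}\label{lem-5}
Let $M=(H+X_{t_j}^2)^{1/2}$ and $e_j=d_j+d_{j+1}+(\nu_j+\nu_{j+1})^2$. For $k\in\{1,2\}$,
\begin{align*}
E\big[S_jS_{j+1}X_{t_j+2h}^k\mid\cF_{t_j}\big]
&=\frac{\gamma^2\rho^2}h\int_{I_j}\int_{I_{j+1}}G_k(A_r,A_s;X_{t_j})\,\widetilde g(r)\widetilde g(s)\,ds\,dr\\
&\quad+O\big(h^2M^{k+4}+he_jM^{k+2}\big).
\end{align*}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-5}.}
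Write $t=t_j$, $x=X_t$, and $f(y)=y^k$.
We use an It\^o--Taylor expansion \citep[Chapter 5]{kloeden1992} that does not differentiate in time.
For a smooth function $\varphi$,
\[
\varphi(X_s)=\varphi(x)+\int_t^sV_r\varphi(X_r)\,dB_r+\int_t^sL_r\varphi(X_r)\,dr .
\]
We apply this formula to $f$, then to $V_rf$ and $L_rf$ for each fixed $r$, and so on.

Give each $V$ order one and each $L$ order two.
All partial derivatives of $(a,y)\mapsto\sqrt{a+\kappa y^2}$ of positive order are bounded for $a\ge1/C_0$.
Hence, a product of operators of total order $q\ge1$, applied to $f$, is bounded by
\begin{equation}\label{eq-word}
C(H+y^2)^{(k+q-1)/2}.
\end{equation}
The same bound holds for its derivatives with respect to the values of $A$.
The usual moment bounds for \eqref{eq-model} give $E[\sup_{s\ge t}(H+X_s^2)^{p/2}\mid\cF_t]\le C_pM^p$.
Thus, an iterated integral of order $q$ over $[t,t+2h]$ has conditional $L_2$ norm $O(h^{q/2}M^{k+q-1})$.
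Keeping the terms of order at most one, or at most three, we obtain
\begin{align}
f(X_{t+2h})&=f(x)+\int_t^{t+2h}V_sf(x)\,dB_s+O_{L_2}(hM^{k+2}),\label{eq-T1}\\
f(X_{t+2h})&=Z_0+Z_1+\int_t^{t+2h}\!\!\int_t^sV_rV_sf(x)\,dB_r\,dB_s+O_{L_2}(h^2M^{k+4}).\label{eq-T3}
\end{align}
Here $Z_0$ is $\cF_t$-measurable. The variable $Z_1$ collects the terms of orders one and three, so it is odd in the increments of $B$.

Suppose first that $\nu_j=\nu_{j+1}=0$.
Then $S_j$ and $S_{j+1}$ are independent and centered, so $Z_0$ contributes nothing.
Their product is unchanged when the increments of $(B,W)$ and the noise change sign on both blocks, so $Z_1$ contributes nothing.
The parts of the double integral in \eqref{eq-T3} that involve only one block also contribute nothing.
On $I_j\times I_{j+1}$, the kernel is a sum of at most two products of a function of $r$ and a function of $s$.
By Lemma \ref{lem-4}(b), this part contributes
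\[
\int_{I_j}\int_{I_{j+1}}G_k(A_r,A_s;x)\,\psi(r)\psi(s)\,ds\,dr .
\]
Replacing $\psi$ by $\gamma\rho h^{-1/2}\widetilde g$ costs $O(hM^{k+1}(d_j+d_{j+1}))$.

Suppose next that $\nu=\nu_j+\nu_{j+1}\ge1$, and use \eqref{eq-T1} and Lemma \ref{lem-4}.
The first term contributes $\mu_j\mu_{j+1}f(x)=O(h\nu^2M^k)$.
The second contributes
\[
\mu_{j+1}\int_{I_j}V_sf(x)\psi(s)\,ds+\mu_j\int_{I_{j+1}}V_sf(x)\psi(s)\,ds=O(h\nu M^k).
\]
The remainder contributes $O(h\nu^2M^{k+2})$, because $S_jS_{j+1}$ has $L_2$ norm at most $1+\nu^2$.
The main term in the statement is $O(hM^{k+1})$, so it too is absorbed in the error. $\blacksquare$

\begin{lemma}\label{lem-6}
Let $y(t)=\EG X_t^2$. Then $\EG Q(1)=O(hH)$, and
\begin{align}
\EG[R^2Q(w)]&=2\gamma^2\rho^2\int_0^\lambda w(t)e^{\kappa(T-t)}\{A_t+2\kappa y(t)\}\,dt+O(h\Lambda),\label{eq-M2}\\
\EG[R\Phi Q(\one_{[\lambda/2,\lambda]})]&=\tfrac12\gamma^2\rho^2\kappa\lambda\,\EG[R\Phi]+O(h\Lambda),\label{eq-M1}\\
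\sgn(\rho)\,\EG[R\Phi]&\ge1/C-C\sqrt h\,\Lambda .\label{eq-M0}
\end{align}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-6}.}
The first claim follows from $\sum_j|\mu_j\mu_{j+1}|\le H/K$.

We treat \eqref{eq-M2} and \eqref{eq-M1} together.
Let either $k=2$ and $\Psi=1$, or $k=1$, $\Psi=\Phi$, and $w=\one_{[\lambda/2,\lambda]}$.
In both cases, $\Psi$ is $\cF_{t_j}$-measurable whenever $w(t_j)\ne0$.
For $a,b\in[1/C_0,H]$, define
\[
F_j(a,b)=w(t_j)\,\EG[\Psi G_k(a,b;X_{t_j})].
\]
Let $\alpha_j$ be the value of $A$ at a point drawn from the density $\widetilde g/h$ on $I_j$, independently over $j$, and let $\mathsf E$ average over these points.
By Lemma \ref{lem-5}, Lemma \ref{lem-4}(c), and \eqref{eq-sums},
\begin{equation}\label{eq-sumF}
\sum_{j<K}w(t_j)\EG\big[\Psi S_jS_{j+1}X_{t_j+2h}^k\big]
=\gamma^2\rho^2h\sum_{j<K}\mathsf EF_j(\alpha_j,\alpha_{j+1})+O(h\Lambda).
\end{equation}

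We now replace $\alpha_{j+1}$ by $\alpha_j$.
By \eqref{eq-word}, $F_j$ and its first two derivatives are $O(H^{3/2})$.
Write $\partial_2$ for the derivative in $b$.
It\^o's formula and \eqref{eq-word} show that $t\mapsto\EG[\Psi\partial_2G_k(a,b;X_t)]$ is Lipschitz with constant $CH^{5/2}$, on $[0,\lambda]$ in the first case and on $[\lambda/2,\lambda]$ in the second.
Since $w$ has bounded variation, the functions $\Theta_j(b)=\int_{1/C_0}^b\partial_2F_j(a,a)\,da$ satisfy
\[
\max_j\|\Theta_j\|_\infty+\sum_j\|\Theta_{j+1}-\Theta_j\|_\infty\le CH^{7/2}.
\]
By Taylor's formula,
\[
F_j(\alpha_j,\alpha_{j+1})-F_j(\alpha_j,\alpha_j)=\Theta_j(\alpha_{j+1})-\Theta_j(\alpha_j)+O\big(H^{3/2}(\alpha_{j+1}-\alpha_j)^2\big).
\]
Summation by parts and $\sum_j(\alpha_{j+1}-\alpha_j)^2\le4\Omega$ show that these differences sum to $O(\Lambda)$.
Thus, \eqref{eq-sumF} also holds with $F_j(\alpha_j,\alpha_j)$ on the right.

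In the second case, \eqref{eq-P12} shows that the left side of \eqref{eq-sumF} is $\EG[R\Phi Q(w)]$ and that $F_j(a,a)=\kappa w(t_j)\EG[R\Phi]$.
Exactly $K/2-1$ weights are nonzero, which proves \eqref{eq-M1}.

In the first case, $F_j(a,a)=2w(t_j)\{a+2\kappa y(t_j)\}$.
Moreover, $h\mathsf E\alpha_j=\int_{I_j}A_t\,dt+O(hd_j)$, and $y$ is Lipschitz with constant $CH$.
The right side of \eqref{eq-sumF} therefore equals $2\gamma^2\rho^2\int_0^\lambda w(A+2\kappa y)\,dt+O(h\Lambda)$.
We apply this with the weight $w(t)e^{\kappa(T-t-2h)}$ and use \eqref{eq-P12}.
The $\cG$-measurable term in \eqref{eq-P12} contributes $O(H\sum_j|\mu_j\mu_{j+1}|)=O(hH^2)$.
This proves \eqref{eq-M2}.

For \eqref{eq-M0}, we use the one-block version of \eqref{eq-T1} with $k=1$. Its remainder has mean zero, so
\[
E[S_jR\mid\cF_{t_j}]=\mu_jX_{t_j}+\int_{I_j}\sigma_r(X_{t_j})\psi(r)\,dr+O(hM^3).
\]
By Lemma \ref{lem-4} and Assumption \ref{as-2}(b), the first two terms, multiplied by $\sgn(\rho)$, are at least $\sqrt h\{1/C-CM(d_j+\nu_j)\}$.
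Taking $\EG$, summing over $j\le K/2$, and dividing by $\sqrt K$ gives \eqref{eq-M0}. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm-2}.}
Let $Z_i$ be any of
\[
R_i^2Q_i(w),\qquad \zeta_iR_i^2Q_i(w),\qquad \hat\sigma_i^2Q_i(1),\qquad R_i\Phi_iQ_i(w),\qquad R_i\Phi_i .
\]
Lemma \ref{lem-4}(c), Assumption \ref{as-2}(e), and H\"older's inequality give $EZ_i^2\le CK\,EH_i^6\le CK$.
By Assumption \ref{as-2}(a), the variables $Z_i-E[Z_i\mid\cG_i]$ are martingale differences. Hence,
\begin{equation}\label{eq-LLN}
\Big\|\frac1n\sum_i\big(Z_i-E[Z_i\mid\cG_i]\big)\Big\|_{L_2}\le C\sqrt{K/n}\le Ch .
\end{equation}
Recall that $h$ has order $n^{-1/3}$.

Consider $\hat\kappa$.
By \eqref{eq-M2}, \eqref{eq-sums}, and \eqref{eq-LLN}, we have $n^{-1}\sum_iR_i^2Q_i(1)\ge1/C-O_p(h)$.
Since $\sigma_T^2-\kappa R^2=A_T$, Assumption \ref{as-2}(e) gives
\[
\EG\big[(\hat\sigma^2-\kappa R^2)Q(1)\big]=(A_T+\beta)\EG Q(1)+O(m^{-1/4}\sqrt KH^3)=O(hH^3).
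\]
Another application of \eqref{eq-LLN} yields $\hat\kappa-\kappa=O_p(h)$.

Consider $\hat\Gamma(u)$, and let $\Gamma^*(k)=\frac\pi{3n}\sum_i\zeta_iR_i^2Q_i(w_{k,u})$.
We have $y'=A+\kappa y$ and $2\gamma^2=3/\pi$. Therefore, \eqref{eq-M2} gives
\begin{align*}
\frac\pi3\EG[R^2Q(w_{\kappa,u})]
&=\rho^2\int_0^ue^{\kappa(t-u)}\{y'(t)+\kappa y(t)\}\,dt+O(h\Lambda)\\
&=\rho^2\EG\int_0^u\sigma_t^2\,dt+\rho^2(1-e^{-\kappa u})X_0^2+O(h\Lambda).
\end{align*}
Both $\zeta_iX_{i,0}^2$ and $\zeta_i\{\int_0^u\sigma_{i,t}^2dt-E[\int_0^u\sigma_{i,t}^2dt\mid\cG_i]\}$ are martingale differences with bounded second moments.
With \eqref{eq-sums} and \eqref{eq-LLN}, this gives $\Gamma^*(\kappa)-\Gamma_n(u)=O_p(h)$.

It remains to substitute $\hat\kappa$ and $\hat\zeta_i$.
With probability tending to one, $\hat\kappa\in[-1,C_0+1]$.
On this interval, the first two $k$-derivatives of $w_{k,u}$ are weight functions with uniform bounds.
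By \eqref{eq-M2} and \eqref{eq-LLN}, the first two derivatives of $\Gamma^*$ are thus bounded in $L_1$, uniformly in $k$.
The inequality $\sup|f|\le C\int(|f|+|f'|)$ gives $\sup_k|\partial_k\Gamma^*(k)|=O_p(1)$, so $\Gamma^*(\hat\kappa)-\Gamma^*(\kappa)=O_p(h)$.
The same inequality gives $E[R_i^4\sup_kQ_i(w_{k,u})^2]\le CK$.
By the Cauchy--Schwarz inequality and Assumption \ref{as-2}(f),
\[
\hat\Gamma(u)-\Gamma^*(\hat\kappa)=O_p\big(\sqrt{K/n}\big)=O_p(h).
\]
This proves (a).

Consider (b).
By \eqref{eq-M0} and \eqref{eq-LLN}, $\sgn(\rho)n^{-1}\sum_iR_i\Phi_i\ge1/C-o_p(1)$.
By \eqref{eq-M1} and \eqref{eq-LLN},
\[
\frac{4\pi}{3\lambda}\,\frac{\sum_iR_i\Phi_iQ_i(\one_{[\lambda/2,\lambda]})}{\sum_iR_i\Phi_i}=\kappa\rho^2+O_p(h).
\]
Since $\kappa$ and $|\rho|$ are at least $1/C_0$, the claim follows from (a).

Consider (c).
The variables $R_i^2-\int_0^\lambda\sigma_{i,t}^2dt$ are martingale differences with bounded second moments, and $\int_0^\lambda\sigma_{i,t}^2dt\ge\lambda/C_0$.
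By (a), $n\hat\Gamma(\lambda)/\sum_iR_i^2=\rho^2+O_p(h)$.
The sign is correct with probability tending to one, as in (b). $\blacksquare$

\subsection{Proof of Theorem \ref{thm-3}}

We use Le Cam's two-point method \citep[Chapter 2]{tsybakov2009}.
In all models below, the nights are i.i.d., $\kappa=0$, $X_0=0$, $v=1$, $A_T=1$, $\hat\sigma^2=1$, and $\hat\zeta=\zeta$. There are no jumps and no noise.
Let $\rho=1/2$ and $\delta=u/K$, and define two laws of $((W_t)_{t\le\lambda},R)$.

Under $P_1$, the correlation is $\rho$ and $\sigma_t=1+\frac12\varepsilon\one_I(t)$.
Here $\varepsilon$ is a symmetric random sign, and $I$ is drawn independently and uniformly from the $K$ equal half-open subintervals of $[0,u)$.
Neither $\varepsilon$ nor $I$ is observed.
Under $P_0$, the variable $R-\rho W_\lambda$ is independent of $(W_t)_{t\le\lambda}$ and has the law $N(0,s^2)$, where $s^2=T-\rho^2\lambda+\delta/4$.

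\begin{lemma}\label{lem-7}
For large $n$, $\chi^2(P_1,P_0)\le C\delta^3$, where $C$ may depend on $u$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-7}.}
Let $Z_I=\delta^{-1/2}\int_IdW$.
Under $P_1$, given $(W_t)_{t\le\lambda}$, $\varepsilon$, and $I$, the variable $(R-\rho W_\lambda)/s$ has the law $N(\mu,1+\vartheta)$, where
\[
\mu=\frac{\varepsilon\rho\sqrt\delta\,Z_I}{2s},\qquad
\vartheta=\frac{\delta\{(1-\rho^2)\varepsilon-\rho^2/4\}}{s^2}.
\]
Consider the density of $N(\mu,1+\vartheta)$ with respect to $N(0,1)$.
For $|\vartheta|\le1/4$, its derivatives in $(\mu,\vartheta)$ of order at most three have $L_2(N(0,1))$ norms at most $Ce^{C\mu^2}$.
By Taylor's formula, the density equals
\[
1+\mu x+\tfrac12(\mu^2+\vartheta)(x^2-1)+r(x),\qquad
\|r\|_{L_2}\le C(|\mu|^3+|\mu\vartheta|+\vartheta^2)e^{C\mu^2}.
\]
Averaging over $(\varepsilon,I)$ gives $dP_1/dP_0$.
The average of $\mu$ is zero.
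The average of $\mu^2+\vartheta$ is
\[
\frac{\rho^2\delta}{4s^2}\Big(\frac1K\sum_IZ_I^2-1\Big),
\]
whose second moment is $O(\delta^2/K)=O(\delta^3)$.
By Jensen's inequality, the averaged remainder has second moment at most $C\delta^3E[(1+Z_I^6)e^{C\delta Z_I^2}]=O(\delta^3)$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm-3}.}
Consider (a).
Let $\zeta$ be a symmetric random sign.
On nights with $\zeta=-1$, both models have $A=1$.
On nights with $\zeta=1$, model 1 follows $P_1$. On these nights, model 0 has correlation $\rho$ and
\[
A_t=1+\frac{\delta}{4(T-\lambda)}\one_{[\lambda,T)}(t),
\]
which generates $P_0$.
The paths of $A$ are bounded above and below and have at most two jumps, so both models belong to $\mathcal M$.
We have $\Gamma_n(u)=O_p(n^{-1/2})$ in model 0 and $\Gamma_n(u)=\rho^2\delta/8+O_p(n^{-1/2})$ in model 1.

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the whole sample.
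By Lemma \ref{lem-7},
\[
1+\chi^2(\mathbb P_1,\mathbb P_0)\le(1+C\delta^3)^n\le C'.
\]
Thus, $\mathbb P_1(\mathcal E)\le\{C'\mathbb P_0(\mathcal E)\}^{1/2}$ for every event $\mathcal E$, and the sum of the two error probabilities of any test is bounded away from zero.
Applying this to $\mathcal E=\{\widetilde\Gamma>\rho^2\delta/16\}$ proves (a), because $\delta$ has order $n^{-1/3}$.

Consider (b), and take $u=\lambda=T$ and $\zeta=1$.
Model 1 follows $P_1$ on every night.
Model 0 has $A_t=1+\delta/(4\lambda)$ on $[0,T)$ and correlation $\rho'=\rho\{1+\delta/(4\lambda)\}^{-1/2}$, so it generates $P_0$.
Both models belong to $\mathcal M_0$, and $\rho-\rho'$ has order $n^{-1/3}$.
The same testing argument proves (b). $\blacksquare$

\end{document}
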